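# The Intrinsic Complexity of Unions of Pattern Languages

Claude

*Autonomous unpublished manuscript*

## Abstract

Jain and Sharma proved that three classes are equivalent under strong reduction for identification from texts: Angluin's pattern languages, Wiehagen's self-referential class, and the class of final segments of the natural numbers. Unions of at most $n$ pattern languages are known to become strictly harder as $n$ grows. This paper determines their degrees exactly, for every $n$ and every finite alphabet, from both texts and informants.

From texts, these unions are strongly equivalent to the final segments of $\omega^n$, to an $n$-dimensional Wiehagen class, and to the languages of length-bounded elementary formal systems with at most $n$ clauses. From informants, the degree depends on the alphabet. Over one letter, unions of at most $n+1$ pattern languages are equivalent to the nonempty sets with at most $n+1$ elements. Over two or more letters, they are equivalent to a class built from the halting problem. In the latter case the mind change bound $\omega\cdot n$ of Ambainis, Jain and Sharma is shown to be optimal.

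## 1 Introduction

Intrinsic complexity compares learning problems by means of reductions. It was developed for functions by Freivalds, Kinber and Smith [7], and for languages by Jain and Sharma [12]. A reduction translates data for one problem into data for another, and translates correct conjectures back. It is *strong* if the translated language is independent of the order in which the data arrive. The central equivalence of [12] is

$$PATTERN\ \equiv^{\mathbf{TxtEx}}_{\rm strong}\ WIEHAGEN\ \equiv^{\mathbf{TxtEx}}_{\rm strong}\ COINIT.$$

Here $PATTERN$ is Angluin's class [2], $WIEHAGEN$ consists of the languages whose least element is a grammar for the language, and $COINIT$ consists of the sets $\{y\mid y\ge x\}$. We show that this is the first of an infinite sequence of equivalences.

An example indicates what to expect. Order the pairs of natural numbers lexicographically, and let $COINIT_2$ be the class of final segments of this order. A learner that has seen $(3,5)$ can lower its conjecture at most five times before it has to lower the first coordinate. When that happens, the second coordinate may become arbitrarily large. A learner for unions of two pattern languages is in a similar position. The first datum leaves finitely many candidates for one of the two patterns. Whenever a candidate fails to cover the data alone, a new finite collection of possible partners has to be examined.

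Let $PATTERN^n$ be the class of unions of at most $n$ pattern languages. Let $LBEFS^n$ be the class of nonempty languages defined by length-bounded elementary formal systems with at most $n$ clauses. Wright [19] and Shinohara [18], respectively, showed that these classes are identifiable from texts. The earlier work closest to ours is the following.

- Jain and Sharma [13] proved that both sequences of classes are strictly increasing in intrinsic complexity. They also showed that the ordinal mind change complexity of $PATTERN^n$ from texts is $\omega^n$.
- Jain, Kinber and Wiehagen [11] introduced multidimensional classes, among them the class we call $COINIT_n$, and characterized their degrees.
- From informants, $PATTERN$ is equivalent to the class of singletons [12]. Ambainis, Jain and Sharma [1] identified $PATTERN^{n+1}$ from informants with mind change bound $\omega\cdot n$.

To our knowledge, the degrees of $PATTERN^n$ for $n\ge2$ have not been determined before, and it has remained open whether the bound of [1] can be lowered.

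Our first main result (Theorem 5) is that, for all $n\ge1$ and over every finite alphabet,

$$PATTERN^n\ \equiv^{\mathbf{TxtEx}}_{\rm strong}\ LBEFS^n\ \equiv^{\mathbf{TxtEx}}_{\rm strong}\ WIEHAGEN_n\ \equiv^{\mathbf{TxtEx}}_{\rm strong}\ COINIT_n .$$

Moreover, every class weakly reducible to these classes is strongly reducible to them. The result cannot be obtained by taking unions in the case $n=1$, since $COINIT$ is closed under unions. Nor does it follow from the known mind change bounds. Indeed, we show that $PATTERN^n$ is hard for identification with mind change bound $\alpha$ exactly when $\alpha<\omega^{n-1}$.

Our second main result (Theorems 7–9) concerns informants. Over at least two letters, $PATTERN^{n+1}$ is complete for the classes whose learner makes one initial guess and then proposes at most $n$ finite lists of candidates. Its optimal mind change bound is exactly $\omega\cdot n$. Over one letter, $n$ mind changes suffice. The reason for the contrast is that, with two letters, the difference of two pattern languages can encode halting computations. Our encoding builds on the proofs that pattern inclusion is undecidable [14, 9, 4].

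Section 2 fixes notation, and Section 3 recalls the reductions. The results are proved in Section 4.

## 2 Notation and Preliminaries

For recursion theory we follow [17]. We write $N$ for the natural numbers, $\varphi$ for an acceptable programming system, and $\Phi$ for a Blum complexity measure for it. The number $i$ is a *grammar* for $W_i=\mathrm{domain}(\varphi_i)$, and $K=\{k\mid k\in W_k\}$. The canonical index of a finite set $D$ is $\sum_{x\in D}2^x$. We put $\max(\emptyset)=0$.

Tuples are coded by the iterated Cantor pairing $\langle\cdot,\ldots,\cdot\rangle$, which is strictly increasing in each argument. Words over a finite alphabet are identified with numbers through the length-lexicographic order. The lexicographic order on $N^n$ is written $\preceq$, and has order type $\omega^n$. Ordinals below $\omega^\omega$ are represented in Cantor normal form.

SEQ is the set of finite sequences over $N\cup\{\#\}$, where $\#$ is a pause. The set of numbers occurring in a sequence is its *content*. A *text* for $L$ is an infinite sequence with content $L$. An *informant* for $L$ is a text for the graph of its characteristic function. The *canonical* informant lists that graph in order. We identify its initial segment of length $l$ with the binary string $L[l]=L(0)\cdots L(l-1)$.

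**Definition 1** [10, 8]

(a) A *learning machine* is a recursive map $\mathbf M:\mathrm{SEQ}\to N\cup\{?\}$ that never returns to $?$ after producing a number.

(b) $\mathbf M$ **TxtEx**-*identifies* a class $\mathcal L$ if it converges to a grammar for $L$ on every text for every $L\in\mathcal L$. **InfEx**-identification is defined in the same way with informants.

(c) A *mind change* is the replacement of one numerical output by another. A *counter* for $\mathbf M$ assigns ordinals to finite sequences, never increases under extension, and decreases at each mind change.

(d) $\mathbf{TxtEx}_\alpha$ and $\mathbf{InfEx}_\alpha$ consist of the classes identified by a machine that has a recursive counter with values at most $\alpha$.

Fix a finite nonempty alphabet $C$. A *pattern* is a nonempty word of letters and variables. Patterns that differ by a renaming of variables are identified. The language $L(\pi)$ consists of the words obtained by substituting nonempty words over $C$ for the variables of $\pi$. For a set $S$ of patterns, $L(S)=\bigcup_{\pi\in S}L(\pi)$. Membership is decidable, and $w\in L(\pi)$ implies $|\pi|\le|w|$. If $\mathrm{card}(C)\ge2$, distinct patterns have distinct languages [2].

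**Definition 2** Let $n\ge1$.

(a) $PATTERN^n=\{L(S)\mid 1\le\mathrm{card}(S)\le n\}$.

(b) $COINIT_n$ consists of the sets $\{y\in N^n\mid y\succeq x\}$, for $x\in N^n$.

(c) $WIEHAGEN_n$ consists of the nonempty $L\subseteq N^n$ such that the last coordinate of the $\preceq$-least element of $L$ is a grammar for $L$.

For $n=1$ these are the three classes of [12].

An *atom* is an expression $p(\pi_1,\ldots,\pi_k)$, where $p$ is a predicate symbol of arity $k\ge1$ and the $\pi_i$ are patterns. Its length is $\sum|\pi_i|$. A clause $A\leftarrow B_1,\ldots,B_m$, with $m\ge0$, is *length-bounded* if its head is at least as long as its whole body, and every variable occurs at least as often in the head as in the body. The length inequality then holds in every ground instance.

Fix a unary predicate symbol $p_0$. A finite set of clauses defines the language of words $w$ for which $p_0(w)$ is derivable from ground instances of the clauses. $LBEFS^n$ is the class of nonempty languages defined by at most $n$ length-bounded clauses.

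## 3 Weak and Strong Reductions

An *operator* is a recursive map from SEQ to SEQ that preserves the prefix relation and has unbounded output length along every infinite sequence. It therefore acts on infinite sequences. A sequence of grammars is *admissible* for $L$ if it converges to a grammar for $L$.

**Definition 3** [12] $\mathcal L\le^{\mathbf{TxtEx}}_{\rm weak}\mathcal L'$ if there are operators $\Theta$ and $\Psi$ such that, for every text $T$ for a language $L\in\mathcal L$:

(a) $\Theta(T)$ is a text for some $L'\in\mathcal L'$;

(b) $\Psi$ maps every sequence admissible for $L'$ to a sequence admissible for $L$.

If the operators can be chosen so that $L'$ depends only on $L$, we write $\mathcal L\le^{\mathbf{TxtEx}}_{\rm strong}\mathcal L'$ and $L'=\Theta(L)$.

Using informants in place of texts gives two further reducibilities. They coincide [12, Proposition 4], and we write $\le^{\mathbf{InfEx}}$ for both. Mutual reducibility is denoted by $\equiv$. A class is *hard* for a collection if every member of the collection reduces to it. It is *complete* if it also belongs to the collection.

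The following facts are from [12].

**Proposition 1** *In any reduction, presentations of distinct languages are mapped to presentations of distinct languages. In a strong reduction for texts, $L_1\subseteq L_2$ implies $\Theta(L_1)\subseteq\Theta(L_2)$.*

PROOF. No output of $\Psi$ is admissible for two languages, which gives the first assertion. For the second, every initial segment of a text for $L_1$ extends to a text for $L_2$. ∎

We usually specify a strong reduction by a map $L\mapsto L^*$ and two uniform procedures. The first enumerates $L^*$ from a text for $L$ or, in the case of informants, decides $L^*$ with oracle $L$. Padding its output with pauses gives $\Theta$. The second is a recursive function $d$ such that $\lim_s d(g,s)$ is a grammar for $L$ whenever $W_g=L^*$. Then $\Psi$ maps $g_0,g_1,\ldots$ to $d(g_0,0),d(g_1,1),\ldots$.

## 4 Results

Section 4.1 gives a criterion for reducibility to $COINIT_n$. Section 4.2 uses it to determine the degree of $PATTERN^n$ from texts, and Section 4.3 compares this degree with mind change bounds. In these three sections $n\ge1$. Section 4.4 encodes computations by patterns, and Section 4.5 applies the encoding to informants.

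### 4.1 Reductions to $COINIT_n$

**Definition 4** An *$n$-ranking* of $\mathcal L$ is a pair of recursive functions $h:\mathrm{SEQ}\to N^n\cup\{\infty\}$ and $d:N^n\times N\to N$ with the following properties. Here $\infty$ lies above all tuples.

(a) If $\tau$ extends $\sigma$, then $h(\tau)\preceq h(\sigma)$.

(b) On every text for every $L\in\mathcal L$, the final value $x$ of $h$ belongs to $N^n$, and $\lim_s d(x,s)$ is a grammar for $L$.

The final value may depend on the text. The next theorem, which is in the spirit of the characterizations in [11], removes this dependence. The argument is akin to the locking sequence argument of Blum and Blum [3].

**Theorem 1** *The following are equivalent.*

(a) $\mathcal L\le^{\mathbf{TxtEx}}_{\rm weak}COINIT_n$.

(b) *$\mathcal L$ has an $n$-ranking.*

(c) $\mathcal L\le^{\mathbf{TxtEx}}_{\rm strong}COINIT_n$.

PROOF. Let $\Theta,\Psi$ witness (a). Let $h(\sigma)$ be the $\preceq$-least tuple in $\Theta(\sigma)$, or $\infty$ if there is none. From $x$ compute a grammar $g_x$ for $\{y\mid y\succeq x\}$, and let $d(x,s)$ be the $s$-th term of $\Psi(g_x,g_x,\ldots)$. These functions form an $n$-ranking.

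Now let $h,d$ be an $n$-ranking. For $L\in\mathcal L$ put
$$x_L=\min\nolimits_{\preceq}\{h(\tau)\mid \mathrm{content}(\tau)\subseteq L\},\qquad L^*=\{y\mid y\succeq x_L\}.$$
From any text for $L$ we can enumerate all $\tau$ with content contained in $L$. Hence we can enumerate $L^*$.

Choose $\tau$ attaining the minimum and extend it to a text for $L$. The final value of $h$ on this text is $x_L$, so $\lim_s d(x_L,s)$ is a grammar for $L$. From a grammar for $L^*$ we find $x_L$ in the limit, and hence find this grammar in the limit. This proves (c). Finally, (c) trivially implies (a). ∎

### 4.2 $WIEHAGEN_n$ and Unions of Pattern Languages

The self-referential class is handled by adapting the argument of [12].

**Theorem 2** $WIEHAGEN_n\equiv^{\mathbf{TxtEx}}_{\rm strong}COINIT_n$.

PROOF. Let $h(\sigma)$ be the $\preceq$-least tuple in $\sigma$, and let $d(x,s)=x_n$. This is an $n$-ranking of $WIEHAGEN_n$, so Theorem 1 gives one reduction.

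For the other, the operator recursion theorem [5] gives a strictly increasing recursive function $p$ such that, for all $x\in N^n$,
$$W_{p(\langle x\rangle)}=\{\hat y\mid y\succeq x\},\qquad\text{where }\hat y=(y_1,\ldots,y_{n-1},p(\langle y\rangle)).$$
The map $y\mapsto\hat y$ is strictly increasing for $\preceq$. Thus the displayed language has least element $\hat x$ and belongs to $WIEHAGEN_n$. Map $L$ to $L^*=\{\hat y\mid y\in L\}$. A grammar $g$ for $L^*$ effectively yields one for $\{y\mid\hat y\in W_g\}=L$. ∎

We prove the upper bound for unions in a setting modeled on Shinohara's monotonic formal systems [18].

**Definition 5** A *local system* consists of a recursive set of *axioms* and a language $L(S)$ for each finite set $S$ of axioms, such that:

(a) the relation $w\in L(S)$ is decidable, and $L(\emptyset)=\emptyset$;

(b) $S\subseteq S'$ implies $L(S)\subseteq L(S')$;

(c) from $w$ one can compute a finite set $R(w)$ of axioms such that $w\in L(S)$ always implies $w\in L(S\cap R(w))$.

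A search through minimal sets of axioms covering the data underlies the results of [18, 13]. A reduction needs more than a bound on this search: the final ordinal must itself determine the language. We achieve this by storing the entire state of the search in the last coordinate.

**Theorem 3** *For every local system,*
$$\{L(S)\mid \mathrm{card}(S)\le n,\ L(S)\ne\emptyset\}\le^{\mathbf{TxtEx}}_{\rm strong}COINIT_n .$$

PROOF. For a finite nonempty set $D$, let $\mathrm{Min}(D)$ be the family of inclusion-minimal sets $S$ satisfying $\mathrm{card}(S)\le n$ and $D\subseteq L(S)$. Each member is a nonempty subset of $\bigcup_{w\in D}R(w)$. So $\mathrm{Min}(D)$ is finite and can be computed from $D$.

Let $c_k(D)$ be the number of its members of size $k$. Let $\iota(D)$ be the canonical index of the set of canonical indices of all its members. Put
$$h(D)=(c_1(D),\ldots,c_{n-1}(D),\iota(D)).$$
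Put also $h(\emptyset)=\infty$ and $h(\sigma)=h(\mathrm{content}(\sigma))$.

We claim that $\emptyset\ne D\subseteq D'$ implies $h(D')\preceq h(D)$. This is clear if $\mathrm{Min}(D)=\mathrm{Min}(D')$. Otherwise let $k$ be the least size at which the two families differ.

Let $S\in\mathrm{Min}(D')$ have size $k$. Since $D\subseteq L(S)$, the set $S$ contains some $S_0\in\mathrm{Min}(D)$. If $S_0\neq S$, then $S_0$ has size less than $k$ and so belongs to $\mathrm{Min}(D')$. This contradicts the minimality of $S$. Hence $S\in \mathrm{Min}(D)$.

It follows that the members of size $k$ in $\mathrm{Min}(D')$ form a proper subfamily of those in $\mathrm{Min}(D)$. If $k<n$, then $c_k$ decreases and the earlier coordinates are unchanged. If $k=n$, the first $n-1$ coordinates are unchanged and $\mathrm{Min}(D')\subset\mathrm{Min}(D)$, so $\iota$ decreases. This proves the claim.

Consider a text for a nonempty language $L=L(S^*)$, where $\mathrm{card}(S^*)\le n$. Along this text $h$ stabilizes, so $\mathrm{Min}(D)$ stabilizes to a family $\mathcal S$. Every $S\in\mathcal S$ satisfies $L\subseteq L(S)$. Some $S\in\mathcal S$ is contained in $S^*$, and hence satisfies $L(S)\subseteq L$. Therefore
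$$L=\bigcap_{S\in\mathcal S}L(S).$$
A grammar for this intersection can be computed from the last coordinate of the final value of $h$. We thus have an $n$-ranking, and Theorem 1 applies. ∎

Patterns with a single variable suffice for the converse.

**Theorem 4** *Over every finite nonempty alphabet,* $COINIT_n\le^{\mathbf{TxtEx}}_{\rm strong}PATTERN^n$.

PROOF. First suppose that $C$ contains distinct letters $a,b$. For $x\in N^n$ define
$$u_j(x)=a^{x_1}b\cdots a^{x_{j-1}}b\,a^{x_j+1}\quad(1\le j<n),\qquad u_n(x)=a^{x_1}b\cdots a^{x_{n-1}}b\,a^{x_n}.$$
Let $U(x)=\bigcup_{j=1}^nL(u_j(x)z)$, where $z$ is a variable.

Suppose $x\prec y$, with first difference at coordinate $j$. For $k<j$ we have $u_k(y)=u_k(x)$. For $k\ge j$, the word $u_k(y)$ begins with $u_j(x)$. Thus $U(y)\subseteq U(x)$. Also, if $u_n(y)b$ begins with some $u_j(x)$, then comparing the blocks of $a$'s gives $y\succeq x$. Consequently
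$$U(x)=\bigcup_{y\succeq x}U(y),\qquad\qquad u_n(y)b\in U(x)\iff y\succeq x.\tag{1}$$
Map $\{y\mid y\succeq x\}$ to $U(x)$. The first part of (1) lets us enumerate the image from a text. The second lets us translate grammars back.

Now let $C=\{c\}$. For $u\in\{a,b\}^*$, let $\nu(u)$ be the value of $u$ as a binary numeral, least significant digit first, with $a=0$ and $b=1$. Then $\nu$ maps the words ending in $b$ bijectively onto the positive integers. Moreover,
$$L\big(c^{\nu(u)}z^{2^{|u|}}\big)=\{c^{\nu(uw)}\mid w\in\{a,b\}^*b\}.$$
Use this pattern in place of each pattern $uz$ above, and use $c^{\nu(u_n(y)b)}$ in place of $u_n(y)b$. Then (1) remains true. ∎

We can now prove the main result for texts.

**Theorem 5** *For every $n\ge1$ and every finite nonempty alphabet,*
$$PATTERN^n\equiv^{\mathbf{TxtEx}}_{\rm strong}LBEFS^n\equiv^{\mathbf{TxtEx}}_{\rm strong}WIEHAGEN_n\equiv^{\mathbf{TxtEx}}_{\rm strong}COINIT_n .$$
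*Every class weakly reducible to one of these classes is strongly reducible to all of them.*

PROOF. Clauses of the form $p_0(\pi)\leftarrow$ show that $PATTERN^n\subseteq LBEFS^n$. By Theorems 1, 2 and 4, it remains to show that Theorem 3 applies to $LBEFS^n$.

A clause can be deleted if its body contains a predicate symbol that heads no clause. After repeated deletions, a system with at most $n$ clauses uses at most $n$ predicate symbols. We may therefore fix $n$ symbols of each arity, including $p_0$. Take as axioms the length-bounded clauses over these symbols, with variables named in order of first occurrence.

A derivation of $p_0(w)$ needs only ground atoms of length at most $|w|$. Hence membership is decidable, and only clauses with heads of length at most $|w|$ are needed. In such a clause, the total length of the body, the number of body atoms and all arities are at most $|w|$. These clauses form a finite set $R(w)$ computable from $w$. The remaining conditions of Definition 5 are immediate. ∎

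### 4.3 Hardness for Ordinal Mind Change Bounds

The next theorem determines which mind change bounds guarantee a reduction to $PATTERN^n$.

**Theorem 6** *Let $\alpha<\omega^\omega$. Under either weak or strong reduction, $PATTERN^n$ is hard for $\mathbf{TxtEx}_\alpha$ if and only if $\alpha<\omega^{n-1}$.*

PROOF. By Theorem 5 it suffices to consider strong reductions to $COINIT_n$. Identify $(N^n,\preceq)$ with the ordinals below $\omega^n$.

Suppose $\alpha<\omega^{n-1}$, and let $\mathbf M$ identify $\mathcal L$ with a recursive counter $F\le\alpha$. Put $h(\sigma)=\infty$ if $\mathbf M(\sigma)=?$. Otherwise put
$$h(\sigma)=\omega\cdot F(\sigma)+\mathbf M(\sigma)<\omega^n .$$
This function never increases, because $F$ decreases at each mind change. The last coordinate of its final value is a correct grammar. Theorem 1 gives the reduction.

For the converse it suffices to treat $\alpha=\omega^{n-1}$. For $\beta\le\alpha$ and $i\in N$ let
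$$B_{\beta,i}=\{(\beta,i)\}\cup\{(\gamma,j)\mid\beta<\gamma\le\alpha,\ j\in N\}.$$
A learner can select, among the pairs seen with least first component, the earliest pair $(\beta,i)$. It conjectures $B_{\beta,i}$ with counter $\beta$. So this class belongs to $\mathbf{TxtEx}_\alpha$.

Suppose $\Theta$ is part of a strong reduction of the class to $COINIT_n$. Let $\rho(\beta,i)<\omega^n$ be the least element of $\Theta(B_{\beta,i})$. By Proposition 1, $\rho$ is injective, and $\rho(\beta,i)<\rho(\gamma,j)$ whenever $\beta<\gamma$.

We show by induction on $\gamma$ that $\rho(\gamma,j)\ge\omega\cdot\gamma$. For each $\beta<\gamma$, the ordinal $\rho(\gamma,j)$ exceeds the infinitely many distinct ordinals $\rho(\beta,i)\ge\omega\cdot\beta$. It is therefore at least $\omega\cdot(\beta+1)$. Taking the supremum over $\beta<\gamma$ completes the induction. In particular $\rho(\alpha,0)\ge\omega^n$, a contradiction. ∎

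### 4.4 Coding Computations by Patterns

In this section $C$ contains distinct letters $a,b$. The first lemma combines finitely many patterns into one. The selection device is due to Bremer and Freydenberger [4], following [14, 9]. We prove it in the form we need.

**Lemma 1** *From patterns $\gamma_1,\ldots,\gamma_m$ one can compute a pattern $P$ and words $u,u'$ such that, for every $w\in C^+$:*

(a) *if $w\in\bigcup_iL(\gamma_i)$, then $uwu'\in L(P)$;*

(b) *if $uwu'\in L(P)$ and $bb$ does not occur in $w$, then $w\in\bigcup_iL(\gamma_i)$.*

PROOF. Give the $\gamma_i$ disjoint sets of variables. For a pattern $\pi$, let $\bar\pi$ be the result of replacing every variable by $a$. Choose $k\ge2$ such that $b^k$ occurs in no $\bar\gamma_i$. Using new variables $x_i,y_i,z,z'$, put
$$\beta_i=ax_i^ka\,\gamma_i\,ax_i^ka,\qquad \delta=a\bar\beta_1a\cdots a\bar\beta_ma,\qquad\mu=ab^ka,$$
$$P=zz'\;b^{k+1}\;zx_1\cdots x_mz'\;b^{k+1}\;y_0\beta_1y_1\cdots\beta_my_m,$$
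$$u=a^{m+1}\;b^{k+1}\;a^mba^m\;b^{k+1}\;\delta\mu,\qquad u'=\mu\delta .$$

(a) Start with a substitution mapping $\gamma_i$ to $w$. Extend it by
$$x_i\mapsto b,\quad z\mapsto a^{m-i+1},\quad z'\mapsto a^i,\quad y_{i-1}\mapsto a\bar\beta_ia\cdots a\bar\beta_ma,\quad y_i\mapsto a\bar\beta_1a\cdots a\bar\beta_ia.$$
Map all other variables to $a$. The image of $P$ is $uwu'$.

(b) The word $uwu'$ has exactly two occurrences of $b^{k+1}$. So a substitution producing it from $P$ must map
$$zz'\mapsto a^{m+1},\qquad zx_1\cdots x_mz'\mapsto a^mba^m,\qquad y_0\beta_1\cdots\beta_my_m\mapsto\delta\mu w\mu\delta .$$
By the first two conditions, every $x_j$ is mapped to a single letter, and some $x_i$ is mapped to $b$. The image of $\beta_i$ is then $\mu w'\mu$ with $w'\in L(\gamma_i)$. Since $\delta\mu w\mu\delta$ has exactly two occurrences of $b^k$, we have $w'=w$. ∎

Undecidability of inclusion alone is not enough for our purposes. We need an exact description of the differences between a family of pattern languages and one fixed pattern language. The proof describes faulty computations by patterns, as in [15, 9, 4], and codes register machines by prime powers, as in [16, 6].

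**Lemma 2** *From an index of an r.e. set $E\subseteq N\times N$ one can effectively obtain a pattern $P$, a recursive family of patterns $Q(e,i)$, and a one-one partial recursive function $v$ with domain $E$, such that:*

(a) $L(Q(e,i))-L(P)=\{v(e,k)\mid (e,k)\in E,\ k\ge i\}$;

(b) $v(e,k)>e$ *for all* $(e,k)\in E$;

(c) *uniformly in the index, one can decide whether a word is in the range of $v$, and find its preimage if it is.*

PROOF. *Coding the machine.* Construct a deterministic register machine, with increment and test-and-decrement instructions, that halts on input $\langle e,k\rangle$ exactly when $(e,k)\in E$. It starts with the input in the first register and zero in the others. It halts with $e$ in the first register and zero in the others. It has a single halting state, different from its start state.

Assign distinct primes to the registers and states, using $2$ for the first register, $3$ for the start state and $5$ for the halting state. Code a configuration by the product of its state prime and the register primes raised to their contents. Let $q$ be the product of the squares of all the primes used.

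Suppose a positive integer $t$ is $c$ times the code of a nonhalting configuration, with $c$ coprime to $q$. Then let $g(t)$ be $c$ times the code of the next configuration. For other $t$, leave $g(t)$ undefined. Call $t$ *initial* if $t=c\cdot3\cdot2^m$ for some $m\ge0$ and some $c$ coprime to $q$.

The residue of $t$ modulo $q$ determines whether $t$ is initial, whether $g(t)$ is defined, and the ratio $g(t)/t$. Hence, for each $r\in\{1,\ldots,q\}$ with $g(r)$ defined, there is a positive integer $p_r$ such that
$$g(qs+r)=p_rs+g(r)\qquad(s\ge0).$$

*Describing errors.* A *template* is a pattern that contains a letter and whose variables may also be replaced by the empty word. Its language is effectively a finite union of pattern languages, obtained by deleting each subset of its variables. Consider the following templates, where $x,y,z,z'$ are variables and $1\le r\le q$.

1. $x\,bb\,y$, and $x\,c\,y$ for each letter $c\notin\{a,b\}$.
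2. $b\,z^qa^r\,b\,y$, if $r$ is not initial.
3. $x\,b\,z^qa^r\,b\,a\,y$, if $g(r)$ is undefined.
4. $x\,b\,z^qa^r\,b\,z^{p_r}a^{g(r)+1}\,y$, if $g(r)$ is defined.
5. $x\,b\,z^qa^r\,b\,z^{p_r}a^j\,b\,y$, if $g(r)$ is defined and $0\le j<g(r)$.
6. $x\,b\,z^q(z')^qa^{q+r}\,b\,z^{p_r}a^j\,b\,y$, if $g(r)$ is defined and $0\le j<p_r$.

A word of length greater than one that begins and ends with $b$ and matches no template of type 1 has the form
$$w=ba^{t_0}ba^{t_1}b\cdots ba^{t_l}b,\qquad t_0,\ldots,t_l\ge1.\tag{2}$$
For such a word, consider the matches in which $z$ and $z'$ receive values in $a^*$.

- A match of type 2 exists exactly when $t_0$ is not initial.
- A match of type 3 exists exactly when $g(t_h)$ is undefined for some $h<l$.
- A match of type 4 exists exactly when $t_{h+1}>g(t_h)$ for some $h<l$.
- A match of type 5 or 6 exists exactly when $t_{h+1}<g(t_h)$ for some $h<l$. Writing $t_h=qs+r$, type 5 covers the case $t_{h+1}\ge p_rs$, and type 6 covers the case $t_{h+1}<p_rs$.

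Thus, if (2) matches no template, then $t_0$ is initial and $t_{h+1}=g(t_h)$ for all $h<l$.

For $(e,k)\in E$, let $w_{e,k}$ be the word (2) that records the computation on input $\langle e,k\rangle$. Here $l\ge1$, $t_0=3\cdot2^{\langle e,k\rangle}$ and $t_l=5\cdot2^e$. We claim that $w_{e,k}$ matches no template, under any substitution.

A halting deterministic computation repeats no configuration, so the $t_h$ are distinct. If a word contains $b$, then its cube contains some factor $ba^tb$ at two different positions, provided it is a word over $\{a,b\}$. Such a cube cannot occur in $w_{e,k}$. Since $q\ge3$, any match of types 2–6 must give $z$ and $z'$, where they occur, values in $a^*$. By the list above there is no such match. Type 1 plainly does not match either.

*The patterns.* Apply Lemma 1 to the finitely many patterns arising from the templates, obtaining $P,u,u'$. Define
$$v(e,k)=u\,w_{e,k}\,u',\qquad Q(e,i)=u\;b\,a^{2^{\langle e,i\rangle+1}}\,x\;b\,a^{5\cdot2^e}\,b\;u'.$$
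Note that $3\cdot2^{\langle e,k\rangle}\ge2^{\langle e,i\rangle+1}$ holds exactly when $k\ge i$, and that the inequality is then strict.

If $(e,k)\in E$ and $k\ge i$, it follows that $v(e,k)\in L(Q(e,i))$. By the claim and Lemma 1(b), $v(e,k)\notin L(P)$.

Conversely, let $uwu'\in L(Q(e,i))-L(P)$. By Lemma 1(a), $w$ matches no template. It therefore records an orbit of $g$ from an initial number $t_0\ge2^{\langle e,i\rangle+1}$ to $5\cdot2^e$. The factor coprime to $q$ is constant along the orbit, so it equals $1$. Thus $w$ records a halting computation with output $e$. Hence $w=w_{e,k}$ for some $(e,k)\in E$, and $k\ge i$. This proves (a).

Part (b) holds because the word $v(e,k)$ has length greater than $e$. For (c), check whether the given word is $uwu'$ for a record $w$ of a complete halting computation. The first block of $w$ then determines $(e,k)$. ∎

### 4.5 Identification from Informants

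In this section $n\ge0$. We first define a concrete class, and then the collection for which it will be complete. The symbol $\oplus$ denotes tagged disjoint union.

**Definition 6** Let $H_r=\{\langle k,\Phi_k(k)\rangle\mid k\in K,\ k<r\}$. Define
$$HALT_n=\{\{e\}\oplus A\oplus B\mid e\in N,\ \mathrm{card}(A)\le n,\ B\subseteq H_{\max(A)}\}.$$

In particular, $HALT_0$ is a copy of the class of singletons.

**Definition 7** $\mathcal L\in\mathbf{List}_n$ if there are a uniformly recursive family $R_0,R_1,\ldots$ and a recursive map $\lambda$ from binary strings to finite sets, called *lists*, with the following property. For every $L\in\mathcal L$, the sequence $\lambda(L[0]),\lambda(L[1]),\ldots$

(a) starts with $\emptyset$ and changes at most $n+1$ times;

(b) has a singleton as its first new value;

(c) has a final value containing some $j$ with $R_j=L$.

The assertion about patterns in the next proposition is a reformulation of the algorithm of [1].

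**Proposition 2** *$HALT_n\in\mathbf{List}_n$. If $\mathrm{card}(C)\ge2$, then $PATTERN^{n+1}\in\mathbf{List}_n$.*

PROOF. Index the members of $HALT_n$ by triples $(e,A,S)$ with $S\subseteq\{k\mid k<\max(A)\}$, taking $B=\{\langle k,t\rangle\mid k\in S,\ \Phi_k(k)=t\}$. This family is uniformly recursive. On finding $e$, output the list containing only $(e,\emptyset,\emptyset)$. At subsequent steps, list all $(e,A',S)$ for which $A'$ is the part of $A$ seen so far. There are at most $n$ further changes, and the last list contains the target.

For $PATTERN^{n+1}$, use finite sets of patterns as indices. Suppose $\sigma$ contains a positive example. Let $j(\sigma)\le n+1$ be the least size of a set of patterns whose union is consistent with $\sigma$. Let $X(\sigma)$ be the family of consistent sets of that size. Every pattern in such a set generates a positive example of $\sigma$, and so has bounded length. Hence $X(\sigma)$ is finite, and we can decide whether $j(\sigma)$ exists and compute both objects. Where they do not exist, the list is left unchanged.

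Along the canonical informant for $L\in PATTERN^{n+1}$, the number $j(\sigma)$ never decreases. While it is constant, $X(\sigma)$ can only shrink. So once $j(\sigma)$ has its final value, $X(\sigma)$ always contains a set generating $L$, and eventually contains only such sets.

Wait until either $j(\sigma)=1$ and $X(\sigma)$ is a singleton, or $j(\sigma)\ge2$. One of these happens, because distinct patterns have distinct languages. Output $X(\sigma)$ in the first case and an arbitrary singleton in the second. At subsequent steps, output $X(\sigma)$ once for each value $j(\sigma)\ge2$ encountered, and otherwise keep the current list. This satisfies Definition 7. ∎

**Theorem 7** *Suppose $\mathrm{card}(C)\ge2$. Then $PATTERN^{n+1}$ and $HALT_n$ are both $\le^{\mathbf{InfEx}}$-complete for $\mathbf{List}_n$. In particular,*
$$PATTERN^{n+1}\equiv^{\mathbf{InfEx}}HALT_n .$$

PROOF. By Proposition 2, only hardness remains. Let $\lambda$ and $(R_j)$ witness $\mathcal L\in\mathbf{List}_n$. For $L\in\mathcal L$, let $\sigma_0,\ldots,\sigma_d$ be the successive initial segments of $L$ at which a new list appears. Thus $d\le n$. With oracle $L$, we can find $\sigma_0$ and decide whether a given string is among $\sigma_1,\ldots,\sigma_d$.

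For each binary string $\sigma$, put $m(\sigma)=\mathrm{card}(\lambda(\sigma))^2$. Uniformly in $\sigma$, enumerate without repetition the set
$$\{\min(R_i\mathbin{\triangle}R_j)\mid i,j\in\lambda(\sigma),\ R_i\ne R_j\}$$
as $z^\sigma_1,\ldots,z^\sigma_{c(\sigma)}$. Then $c(\sigma)\le m(\sigma)$. The relation $h\le c(\sigma)$ is r.e., so $c$ is computable in the limit.

Call the bits $L(z^\sigma_1),\ldots,L(z^\sigma_{c(\sigma)})$ the *signature* of $L$ at $\sigma$. Distinct languages in a list have distinct signatures. So a grammar for $L$ can be computed from $\sigma_d$ and the signature at $\sigma_d$. If $d=0$, then $\sigma_0$ alone suffices. In each reduction below, it is enough to recover this information in the limit from a grammar for $L^*$.

*Reduction to $HALT_n$.* By the completeness of $K$ and padding, there is a recursive function $\kappa(\sigma,h)$, strictly increasing in $\langle\sigma,h\rangle$, such that
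$$\kappa(\sigma,h)\in K\iff1\le h\le c(\sigma).$$
Choose a strictly increasing recursive function $r$ with $r(\sigma)>\kappa(\sigma,h)$ for all $h\le m(\sigma)$. Let $L^*=\{\sigma_0\}\oplus A\oplus B$, where $A=\{r(\sigma_1),\ldots,r(\sigma_d)\}$ and
$$B=\{\langle k,\Phi_k(k)\rangle\mid k=\kappa(\sigma_j,h),\ 1\le j\le d,\ 1\le h\le c(\sigma_j),\ z^{\sigma_j}_h\in L\}.$$
Then $L^*\in HALT_n$, and $A$ is decidable with oracle $L$.

To decide whether $\langle k,t\rangle\in B$, first check that $\Phi_k(k)=t$ and that $k=\kappa(\sigma_j,h)$ for some $j\ge1$ and some $h$. If so, then $z^{\sigma_j}_h$ exists, so we can compute it and consult $L$.

From a grammar for the finite set $L^*$ we obtain all its elements in the limit. Together with $c$, they give the required information.

*Reduction to $PATTERN^{n+1}$.* Apply Lemma 2 to the r.e. set
$$E=\{(\sigma,k)\mid1\le k\le2^{m(\sigma)},\ 2^{m(\sigma)-h}\text{ divides }k\text{ for some }h\text{ with }0\le h\le c(\sigma)\}.$$
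Encode the signature at $\sigma$ by the number
$$i_\sigma=1+\sum_{s=1}^{c(\sigma)}L(z^\sigma_s)\,2^{m(\sigma)-s}.$$
Reading $\sigma_0$ as a number, put
$$L^*=a^{\sigma_0}b\cdot\Big(L(P)\cup\bigcup_{j=1}^dL(Q(\sigma_j,i_{\sigma_j}))\Big).$$
This language belongs to $PATTERN^{n+1}$. By Lemma 2(a), the set in parentheses is the disjoint union of $L(P)$ and the finite set
$$V=\{v(\sigma_j,k)\mid1\le j\le d,\ (\sigma_j,k)\in E,\ k\ge i_{\sigma_j}\}.$$

We may be unable to compute $i_\sigma$, but we can still decide $L^*$ with oracle $L$. By Lemma 2(c), it suffices to decide whether $k\ge i_\sigma$ for a pair $(\sigma,k)$ already known to be in $E$. Search for $h\le c(\sigma)$ such that $2^{m(\sigma)-h}$ divides $k$. Then
$$k\ge i_\sigma\iff k>\sum_{s=1}^{h}L(z^\sigma_s)\,2^{m(\sigma)-s}.$$
Indeed, both $k$ and this partial sum are multiples of $2^{m(\sigma)-h}$, while the omitted terms add up to less than $2^{m(\sigma)-h}$. The right side is decidable with oracle $L$.

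Finally, suppose a grammar for $L^*$ is given. Any word it enumerates reveals $\sigma_0$. By Lemma 2(c), we find $V$ and its preimage under $v$ in the limit. Every $\sigma_j$ with $j\ge1$ is represented, since $v(\sigma_j,2^{m(\sigma_j)})\in V$. So $d=0$ if $V$ is empty. Otherwise $\sigma=\sigma_d$ is the longest string represented, and the least $k$ with $v(\sigma,k)\in V$ is
$$i_\sigma-1+2^{m(\sigma)-c(\sigma)}.$$
From this number we recover the signature in the limit. ∎

Over one letter the answer is different. Let $FIN_m$ be the class of nonempty sets with at most $m$ elements.

**Theorem 8** *Suppose $\mathrm{card}(C)=1$. Then $PATTERN^{n+1}\equiv^{\mathbf{InfEx}}FIN_{n+1}$, and $PATTERN^{n+1}\in\mathbf{InfEx}_n$.*

PROOF. Let $C=\{a\}$. If the variables of $\pi$ occur $k_1,\ldots,k_s$ times, then $L(\pi)=a^{|\pi|}(a^{k_1})^*\cdots(a^{k_s})^*$. Hence equality of finite unions of pattern languages is decidable.

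Use $j(\sigma)$ and $X(\sigma)$ from the proof of Proposition 2. For each value of $j(\sigma)$, wait until all members of $X(\sigma)$ generate the same language, and then conjecture that language once. At most $n+1$ conjectures are issued. One is issued for the final value of $j(\sigma)$, and it is correct.

Map $L$ to the set of its initial segments at which conjectures are issued. This set belongs to $FIN_{n+1}$ and is decidable with oracle $L$. Its longest member yields a grammar for $L$. For the converse reduction, map $A$ to $\{a^{k+1}\mid k\in A\}$. ∎

We now prove the lower bound on mind changes. Since the operator $\Psi$ can introduce mind changes of its own, we state the bound for a property that is preserved by reductions.

**Definition 8** A machine *separates $\mathcal L$ within $\alpha$* if:

(a) it converges to a number on the canonical informant for each $L\in\mathcal L$, with distinct limits for distinct languages;

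(b) it has a counter bounded by $\alpha$ on the initial segments of these informants.

The counter need not be recursive.

Every class in $\mathbf{InfEx}_\alpha$ can be separated within $\alpha$. If $\mathcal L\le^{\mathbf{InfEx}}\mathcal L'$ and $\mathcal L'$ can be separated within $\alpha$, then so can $\mathcal L$. To see this, apply the machine and its counter to the longest canonical segment determined by the output of $\Theta$. The limits are distinct by Proposition 1.

**Theorem 9** *Suppose $\mathrm{card}(C)\ge2$, $n\ge1$ and $\alpha<\omega\cdot n$. Then no machine separates $PATTERN^{n+1}$ within $\alpha$.*

PROOF. Suppose $\mathbf M$ does so, with counter $F$. We enumerate a set $E$. By the recursion theorem, the enumeration may use the objects $P,Q,v$ that Lemma 2 produces from an index for $E$ itself.

For every $e=\langle S,l,r\rangle$, where $S$ is a finite set of patterns and $r\ge1$, write
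$$Y_i=L(P)\cup L(S)\cup L(Q(e,i))\qquad(1\le i\le2^r).$$
These languages are uniformly recursive. Run the following procedure for all such $e$ in parallel. Start with $l_0=l$ and $I_0=\{1,\ldots,2^r\}$. For $j=1,\ldots,r$, perform round $j$:

1. Let $k$ be the largest element of the lower half of $I_{j-1}$. Use Lemma 2(c) to test whether some word less than $l_{j-1}$ equals $v(e,k)$. If so, abandon the procedure for $e$. Otherwise enumerate $(e,k)$ into $E$.
2. Search for $i_j\in\{k,k+1\}$ and $l_j>\max(l_{j-1},e)$ such that $\mathbf M(Y_{i_j}[l_j])$ is a number different from $\mathbf M(Y_{i_j}[l_{j-1}])$.
3. Let $I_j$ be the half of $I_{j-1}$ that contains $i_j$.

Different rounds use different numbers $k$. If the procedure were abandoned in step 1, then $(e,k)$ would never enter $E$. So $v(e,k)$ would be undefined, contrary to the outcome of the test. Thus the procedure is never abandoned, and
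$$\text{the pair }(e,k)\text{ enumerated in round }j\text{ satisfies }v(e,k)\ge l_{j-1}.\tag{3}$$

Call $(S,l)$ *good* if $S$ consists of patterns $Q(e',i')$ with $e'<l$, and $\mathbf M$ outputs a number on the segment
$$\tau(S,l)=(L(P)\cup L(S))[l].$$

*Claim.* Let $(S,l)$ be good, with $\mathrm{card}(S)<n$, and let $r\ge1$. Then there is a good pair $(S',l')$ with $\mathrm{card}(S')\le\mathrm{card}(S)+1$ such that $\tau(S',l')$ extends $\tau(S,l)$, and $\mathbf M$ makes at least $r$ mind changes between these two segments.

To prove the claim, consider the procedure for $e=\langle S,l,r\rangle$. All the $Y_i$ belong to $PATTERN^{n+1}$. Since $e\ge l$, Lemma 2(a) shows that no word $v(e,k)$ lies in $L(P)\cup L(S)$.

For the number $k$ of round $j$, the languages $Y_k$ and $Y_{k+1}$ therefore differ exactly at $v(e,k)$. By (3), they agree below $l_{j-1}$. The limits of $\mathbf M$ on them are distinct, so at least one limit differs from the common output at length $l_{j-1}$. Hence step 2 succeeds, and all $r$ rounds are completed.

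Let $I_r=\{i\}$. For each $j\ge1$, both $i$ and $i_j$ lie in $I_j$. So $Y_i$ and $Y_{i_j}$ can differ only at words $v(e,k')$ with $k',k'+1\in I_j$. Such a pair $(e,k')$ can be enumerated only after round $j$. By (3), it follows that $Y_i[l_j]=Y_{i_j}[l_j]$. Also $Y_i[l]=\tau(S,l)$, by Lemma 2(a) and (b). Thus
$$\mathbf M(Y_i[l_0]),\ \mathbf M(Y_i[l_1]),\ \ldots,\ \mathbf M(Y_i[l_r])$$
are numbers, and consecutive ones differ. Since $l_r>e$, the pair $S'=S\cup\{Q(e,i)\}$, $l'=l_r$ is good. This proves the claim.

We now show, for $t=0,\ldots,n$, that there is a good pair $(S,l)$ with
$$\mathrm{card}(S)\le t\qquad\text{and}\qquad F(\tau(S,l))<\omega\cdot(n-t).$$
For $t=0$, take $S=\emptyset$ and $l$ large enough that $\mathbf M$ outputs a number on $L(P)[l]$. Suppose we have such a pair for some $t<n$. Its counter is at most $\omega\cdot(n-t-1)+c$ for some $c\in N$. Apply the claim with $r=c+1$. The counter falls below $\omega\cdot(n-t-1)$, which gives a pair for $t+1$.

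For $t=n$ we obtain an ordinal less than $0$, a contradiction. ∎

**Corollary 1** *Suppose $\mathrm{card}(C)\ge2$ and $n\ge1$.*

(a) *The least $\alpha$ with $PATTERN^{n+1}\in\mathbf{InfEx}_\alpha$ is $\omega\cdot n$.*

(b) $PATTERN^{n+1}\not\le^{\mathbf{InfEx}}PATTERN^n$.

(c) *There is no $m$ such that $PATTERN^2$ over $C$ is $\le^{\mathbf{InfEx}}$-reducible to $PATTERN^m$ over one letter.*

PROOF. Ambainis, Jain and Sharma [1] proved that $PATTERN^{k+1}\in\mathbf{InfEx}_{\omega\cdot k}$ for $k\ge1$. For $k=0$ the same statement follows from Proposition 2. Together with Theorem 9, this gives (a).

A reduction as in (b) would separate $PATTERN^{n+1}$ within $\omega\cdot(n-1)$. By Theorem 8, a reduction as in (c) would separate $PATTERN^2$ within a finite ordinal. Both contradict Theorem 9. ∎

Since the counter in Theorem 9 is arbitrary, the lower bound in (a) holds for every system of ordinal notations.

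## 5 Conclusion

The equivalence found by Jain and Sharma between pattern languages, Wiehagen's class and $COINIT$ extends to every finite dimension. From texts, unions of at most $n$ pattern languages have the strong degree of the final segments of $\omega^n$. They are as hard to learn as the languages of any local system with $n$ axioms, and their degree does not depend on the alphabet.

From informants, unions of at most $n+1$ pattern languages have the degree of $FIN_{n+1}$ over one letter, and the degree of $HALT_n$ over larger alphabets. These degrees differ for every $n\ge1$. Over the larger alphabets the optimal mind change bound is $\omega\cdot n$.

The reduction in Theorem 4 uses only one-variable patterns, and so do the patterns $Q(e,i)$ of Lemma 2. The pattern $P$, however, has many variables. We have not determined how few variables suffice for Theorems 7 and 9.

## References

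[1] A. Ambainis, S. Jain, and A. Sharma. Ordinal mind change complexity of language identification. *Theoretical Computer Science*, 220:323–343, 1999.

[2] D. Angluin. Finding patterns common to a set of strings. *Journal of Computer and System Sciences*, 21:46–62, 1980.

[3] L. Blum and M. Blum. Toward a mathematical theory of inductive inference. *Information and Control*, 28:125–155, 1975.

[4] J. Bremer and D. D. Freydenberger. Inclusion problems for patterns with a bounded number of variables. *Information and Computation*, 220–221:15–43, 2012.

[5] J. Case. Periodicity in generations of automata. *Mathematical Systems Theory*, 8:15–32, 1974.

[6] J. H. Conway. Unpredictable iterations. In *Proceedings of the 1972 Number Theory Conference*, pages 49–52. University of Colorado, Boulder, 1972.

[7] R. Freivalds, E. Kinber, and C. H. Smith. On the intrinsic complexity of learning. *Information and Computation*, 123:64–71, 1995.

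[8] R. Freivalds and C. H. Smith. On the role of procrastination in machine learning. *Information and Computation*, 107:237–271, 1993.

[9] D. D. Freydenberger and D. Reidenbach. Bad news on decision problems for patterns. *Information and Computation*, 208:83–96, 2010.

[10] E. M. Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.

[11] S. Jain, E. Kinber, and R. Wiehagen. Language learning from texts: Degrees of intrinsic complexity and their characterizations. *Journal of Computer and System Sciences*, 63:305–354, 2001.

[12] S. Jain and A. Sharma. The intrinsic complexity of language identification. *Journal of Computer and System Sciences*, 52:393–402, 1996.

[13] S. Jain and A. Sharma. Elementary formal systems, intrinsic complexity, and procrastination. *Information and Computation*, 132:65–84, 1997.

[14] T. Jiang, A. Salomaa, K. Salomaa, and S. Yu. Decision problems for patterns. *Journal of Computer and System Sciences*, 50:53–63, 1995.

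[15] G. Kucherov and M. Rusinowitch. Undecidability of ground reducibility for word rewriting systems with variables. *Information Processing Letters*, 53:209–215, 1995.

[16] M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[17] H. Rogers. *Theory of Recursive Functions and Effective Computability*. McGraw-Hill, 1967.

[18] T. Shinohara. Rich classes inferable from positive data: Length-bounded elementary formal systems. *Information and Computation*, 108:175–186, 1994.

[19] K. Wright. Identification of unions of languages drawn from an identifiable class. In *Proceedings of the Second Annual Workshop on Computational Learning Theory*, pages 328–333. Morgan Kaufmann, 1989.
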